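\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\sm}{\mathsf m}
\newcommand{\sK}{\mathsf K}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Value of Feedback for Quantile Inference under Local Differential Privacy}
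\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive locally private quantile procedures tell each user where the current estimates lie, and these messages can be far longer than the private reports. We determine how much of this feedback is needed. Suppose that $n$ users report once at privacy level $\eps\le1$, after receiving at most $b$ bits each and $\bar b$ bits on average. With $N=n\eps^2$ and $k\le N$ equally spaced targets, the minimax simultaneous half-width has order
\[
\sqrt{\frac{\log 2k}{N}}\left\{\log 2k+\frac{\log N}{\sqrt{1+\bar b\min(b,\log N)/k}}\right\}.
\]
Two rounds and one-bit reports attain this rate. The lower bound allows arbitrary reports, sequential adaptation, and a two-way conversation with each user. For subpolynomial grids, the best rate therefore requires order $k\log N/\log^2(2k)$ bits of feedback per user. In the high-privacy limit we also find the exact leading constant, for the median under every message budget and for growing grids when feedback is the bottleneck.
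\end{abstract}

\section{Introduction}

A private survey of wage percentiles sends data in two directions. When the procedure of \citet{LiuHu2026} is run with 320000 users and 63 percentiles, the private reports occupy about 1.1 MB. The threshold lists delivered to the users occupy about 210 MB. The lists tell users where the quantiles are currently believed to be, and they lead to a simultaneous half-width of order $\log^{3/2}(2k)/(\eps\sqrt n)$ for $k$ targets. Inverting a private estimate of the cumulative distribution function (CDF) needs no such lists, and it gave smaller errors in the same paper's experiments. This raises the question of what the lists buy, and whether something shorter would buy as much.

Under local differential privacy (LDP), a user cannot simply request the one threshold nearest to her value, because the request would disclose that value. The server must send a message that is useful wherever the value lies. We call such data-dependent messages \emph{feedback}, and we treat their length as a constraint on the statistical problem.

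Earlier quantile theory considers either unrestricted feedback or none. \citet{Liu2023} send the current iterate to every user, while \citet{Liu2024CDF} and \citet{Cormode2019} use queries fixed in advance. For one quantile on a finite domain, \citet{Aamand2025} separate these two regimes, building on the noninteractive lower bounds of \citet{Edmonds2020}. \citet{LiuChangHu2026} show that the integrated squared error of the whole CDF has order $\log^2n/n$ with or without interaction. Other work limits the length of the reports \citep{BassilySmith2015,AcharyaSun2019} or the pattern of interaction \citep{Joseph2019}. We know of no earlier result that gives the accuracy of private quantiles as a function of the feedback.

We obtain this function up to constants, for every number of targets and every peak and average message length. Feedback does not change the rate until messages exceed order $\max(\sqrt k,k/\log N)$ bits, where $N=n\eps^2$. On subpolynomial grids its full benefit requires order $k\log N/\log^2(2k)$ bits. Thus reports can be cut to a single bit, as \citet{LiuHu2026} hoped when they proposed compact channels, but the threshold lists can be shortened only by a polylogarithmic factor.

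Exact constants are available as $\eps\to0$. For the median, the first bit of feedback divides the minimax mean squared error by about 1.9, and the first byte divides it by about 19. For Lipschitz densities, $\{1/4+o(1)\}\log_2N$ bits are necessary and sufficient for full efficiency.

The first step of the lower bound perturbs the CDF by a logarithmic spike at each quantile. The information that a report carries about a spike is controlled by the squared Hilbert transform of a bounded function, evaluated at the spike. The second step uses the exponential tails of this transform. By choosing among $2^b$ queries, the server can raise the transform at unpredictable locations by a total of order $b$, and no more. Two short queries attain this limit: a partial comparison of binary digits, and a square wave with an adjustable phase.

Section~\ref{sec:method} sets out the model and the procedure. Section~\ref{sec:theory} gives the minimax results, and Section~\ref{sec:compare} applies them to the two existing designs. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

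\section{Private scores under limited feedback}\label{sec:method}

Users $1,\ldots,n$ hold independent observations $X_i$ with CDF $F$ and density $f$ on $[0,1]$. The targets are $Q_j=F^{-1}(\tau_j)$, where $\tau_j=j/(k+1)$ and $1\le j\le k$. All parties share a random seed. It is independent of the data and is not counted as feedback.

The server visits each user once, in order. It sends user $i$ a binary string $M_i$, possibly empty, computed from the seed and the earlier reports. This string is all that the user learns about those reports. She returns $Z_i\sim\sK_{i,M_i}(\cdot\mid X_i)$, with values in a standard Borel space. The kernels may depend on the seed, and they satisfy
\[
\sK_{i,\sm}(A\mid x)\le e^\eps\,\sK_{i,\sm}(A\mid x')
\]
for all strings $\sm$, measurable sets $A$, and values $x,x'$. Let $b\ge0$ be an integer and $0\le\bar b\le b$. A protocol has \emph{budget} $(b,\bar b)$ if $|M_i|\le b$ always, and $n^{-1}\sum_i\E_F|M_i|\le\bar b$ for every $F$ in the model.

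Our lower bounds also allow each visit to be a conversation. Then $M_i$ encodes everything the server says and $Z_i$ everything the user says. The kernel $\sK_{i,\sm}$ describes her replies to a server that recites the fixed script $\sm$. In both cases,
\begin{equation}\label{eq:session}
\Pp(M_i=\sm,\,Z_i\in dz\mid X_i=x,\text{ seed, earlier visits})=\iota_i(\sm,z)\,\sK_{i,\sm}(dz\mid x).
\end{equation}
Here $\iota_i(\sm,z)\in\{0,1\}$ records whether the actual server would have said $\sm$ on hearing $z$. It does not depend on $x$. The lower bounds use only this factorization.

Let $\beta\in(0,1]$ be the H\"older exponent in Assumption~\ref{ass:model} below. Put
\[
N=n\eps^2,\qquad L=\log N,\qquad L_\beta=\frac{L}{2+2\beta},\qquad \ell=\log\{2\min(k,N)\},
\]
\[
h=N^{-1/(2+2\beta)},\qquad D=\lceil\log_2(L^3/h)\rceil,\qquad \Delta=2^{-D},\qquad\vartheta=\tanh(\eps/2).
\]
Thus $D\log2\sim L_\beta$ and $\Delta^{1+\beta}=o(N^{-1/2})$. A \emph{midpoint} is the center of a dyadic interval of length $\Delta$.

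\subsection{Three scores from a one-bit report}\label{sec:scores}

A user \emph{answers} a number $R\in[-1,1]$ by sending $Z\in\{-1,1\}$ with mean $\vartheta R$. This is randomized response, and it is $\eps$-LDP. All random choices below are read from the seed, afresh for each user.

Write $x[e]$ for the $e$th binary digit of $x$ and $x[1{:}e]$ for the first $e$ digits. Let $\sigma$ assign independent uniform signs to binary strings, and put
\[
G_d(x,t)=\sgn(t-x)\,\1\{x[1{:}d]\ne t[1{:}d]\}.
\]

\emph{Prefix score of depth $d$.} Draw $e$ uniformly from $\{1,\ldots,d\}$. The user answers $\sigma(X[1{:}e])$. The score for a threshold $t$ is $d(2t[e]-1)\sigma(t^{(e)})Z/\vartheta$, where $t^{(e)}$ is $t[1{:}e]$ with its last digit reversed. This is a one-bit form of the range tree of \citet{Cormode2019}.

Call the dyadic intervals of length $2^{-d}$ \emph{cells}, where $0\le d\le D$. For a midpoint $q$ in a cell $I$,
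\begin{equation}\label{eq:split}
2F(q)-1=\E G_d(X,q)+\mu(q),\qquad \mu(q)=\E\{\1_I(X)\sgn(q-X)\}.
\end{equation}
One bit can answer a separate query in every cell. Given functions $R_I:I\to[-1,1]$, draw further independent signs $\varsigma_I$. A user in cell $I$ answers $\varsigma_IR_I(X)$. After averaging over these signs, $\varsigma_IZ/\vartheta$ has conditional mean $\1_I(X)R_I(X)$ for every $I$ at once. The next two scores use this device to estimate $\mu(q)$.

\emph{Digit score of length $r\in\{1,\ldots,D\}$.} Draw $e$ uniformly from $\{0,\ldots,D-1\}$. The cyclic window of $r$ positions starting at $e+1$ consists of a block $\{e+1,\ldots,\min(e+r,D)\}$ and a possibly empty wrapped part $\{1,\ldots,e+r-D\}$. The server sends the digits of $q$ in the window, together with $\sigma(q[1{:}e])$. If $x$ differs from $q$ in the wrapped part, let $R_I(x)=q[i]-x[i]$ at the first such position $i$. Otherwise let
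\[
R_I(x)=\sigma(x[1{:}e])\,\sigma(q[1{:}e])\,(q[i]-x[i]),
\]
where $i$ is the first position of the block at which they differ. If there is none, let $R_I(x)=0$. The score is $D\varsigma_IZ/(r\vartheta)$.

\emph{Wave score with $m$ phases.} Put $\sq(y)=\sgn\sin(\pi y)$, $\psi(y)=\log|\cot(\pi y/2)|$, and
\begin{equation}\label{eq:Lambda}
\Lambda_m=m\int_0^{1/m}\log^2\cot(\pi u/4)\,du.
\end{equation}
This sequence increases from $\Lambda_1=\pi^2/4$, and $\Lambda_m\sim\log^2m$. Let $\gamma=\Delta/L$ and $A=\log(2^{-d}/\gamma)$. Draw $U$ uniformly from $[0,1]$, and draw $\lambda>0$ with density
\[
\{e^{-(\lambda\gamma)^2}-e^{-(\lambda2^{-d})^2}\}/(A\lambda).
\]
The server sends the unique $g\in\{0,\ldots,m-1\}$ for which $U+g/m-\lambda q=\mathsf n+y$, with $\mathsf n$ an integer and $y\in[-1/(2m),1/(2m))$. The query is $R_I(x)=\sq(U+g/m-\lambda x)$. The score is
\[
A(-1)^{\mathsf n}\psi(y)\,\varsigma_IZ/(\Lambda_m\vartheta).
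\]
The message moves a jump of the wave close to $q$. When $m=1$, no message is needed.

\begin{proposition}[Score moments]\label{prop:scores}
Suppose Assumption~\ref{ass:model} holds, and let $q$ be a midpoint.
\begin{enumerate}
\item[(a)] The prefix score has mean $\E G_d(X,t)$ and absolute value $d/\vartheta$.
\item[(b)] The digit score has mean $\mu(q)+O(\Delta^{1+\beta})$ and absolute value $D/(r\vartheta)$.
\item[(c)] For fixed $m$, the wave score has second moment $A^2/(\Lambda_m\vartheta^2)$ and subexponential norm $O(A/\vartheta)$. Its mean is $\mu(q)-\mu_0(q)+O(\Delta^{1+\beta})$ for a quantity $\mu_0(q)$. A single query without feedback gives an unbiased \emph{auxiliary score} for every $\mu_0(q)$, with subexponential norm $O(1/\vartheta)$.
\end{enumerate}
\end{proposition}

\subsection{Localization and one-step correction}

Algorithm~\ref{alg:main} follows the plan of \citet{LiuHu2026}: localize the quantiles, estimate the densities, and correct with fresh scores. Here the first two tasks use a vanishing fraction of the users and no feedback. All messages can be computed at the end of the first round.

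\begin{algorithm}[htbp]
\caption{Two-round quantile estimation from one-bit reports}\label{alg:main}
\begin{algorithmic}[1]
\State Collect prefix scores of depth $D$ from $\lceil n/L\rceil$ users. At each midpoint $t$, let $2\wh F^0(t)-1$ be their average.
\State Let $q_j$ be a midpoint minimizing $|\wh F^0-\tau_j|$. Let $\wh f_j$ be the difference quotient of $\wh F^0$ between $q_j$ and a midpoint at distance in $[h,2h]$, clipped to $[1/2,2]$.
\State Use the remaining users to estimate the two terms of \eqref{eq:split} at each $q_j$, with the allocation in Appendix~\ref{app:upper}. Call the resulting estimate of $F(q_j)$ $\wh F_j$.
\State Return $\wh Q_j=q_j+(\tau_j-\wh F_j)/\wh f_j$, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Model and privacy]\label{ass:model}
The privacy level satisfies $0<\eps\le1$. For a fixed $\beta\in(0,1]$, the CDF belongs to the class $\cF_\beta$ whose densities satisfy $1/2\le f\le2$ and $|f(x)-f(y)|\le|x-y|^\beta$ on $[0,1]$.
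\end{assumption}

Fix $\alpha\in(0,1/4]$. Let $W(b,\bar b)$ be the infimum of those $w$ for which some protocol with budget $(b,\bar b)$ and some estimator satisfy
\[
\inf_{F\in\cF_\beta}\Pp_F\Big\{\max_{j\le k}f(Q_j)|\wh Q_j-Q_j|\le w\Big\}\ge1-\alpha.
\]
The weight $f(Q_j)$ expresses errors on the probability scale. Up to a factor of two, $W$ is the smallest common half-width of intervals with simultaneous coverage $1-\alpha$ over $\cF_\beta$.

\subsection{The minimax width}

\begin{theorem}[Width as a function of feedback]\label{thm:rate}
Under Assumption~\ref{ass:model}, for all $N\ge N_0$, all $k\ge1$, and all budgets $(b,\bar b)$,
\begin{equation}\label{eq:rate}
W(b,\bar b)\asymp\sqrt{\frac\ell N}\left\{\ell+\frac{L}{\sqrt{1+\cE/k}}\right\},\qquad \cE=\bar b\min(b,L).
\end{equation}
The implied constants and $N_0$ depend only on $(\alpha,\beta)$. Algorithm~\ref{alg:main} attains the upper bound. The lower bound holds for every protocol satisfying \eqref{eq:session}.
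\end{theorem}

The first term is the cost of serving many targets with one report, and it is present under any budget. The second is the cost of the users not knowing where the targets are. The quantity $\cE$ shows that a message of $r$ bits is worth $r\min(r,L)$. Bits have increasing returns until one threshold has been described completely, and constant returns afterward.

\subsection{Exact constants}

For the median $Q$, let $\mathcal R(m)$ be the infimum of
\[
\sup_{F\in\cF_\beta}f(Q)^2\,\E_F(\wh Q-Q)^2
\]
over estimators and over protocols in which every $M_i$ lies in a fixed set of $m$ strings.

\begin{theorem}[One quantile, every budget]\label{thm:one}
Let $\eps\to0$ and $N\to\infty$. For every sequence $m=m_n\ge1$,
\[
\mathcal R(m)\sim\frac1N\max\left\{1,\frac{L_\beta^2}{\Lambda_m}\right\}.
\]
\end{theorem}

For messages of 1, 2, 4, and 8 bits, the gain $\Lambda_m/\Lambda_1$ is approximately 1.9, 3.2, 6.9, and 19.1. The unrestricted risk $1/N$ is attained exactly when $\liminf(\log m)/L_\beta\ge1$.

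For growing grids, put $B=b\log2$ and
\[
\cG=\lfloor B/L_\beta\rfloor L_\beta^2+\big(B-\lfloor B/L_\beta\rfloor L_\beta\big)^2,\qquad J_*=\frac{\pi^2}4+\frac{\cG}k.
\]
Thus $\cG$ is the largest value of $\sum_jy_j^2$ subject to $0\le y_j\le L_\beta$ and $\sum_jy_j\le B$.

\begin{theorem}[Growing grids]\label{thm:grid}
Let $\eps\to0$ and $N,k\to\infty$, with $\log k=o(L)$ and $b=o(kL/\log^2k)$. Then
\[
W(b,b)\sim L_\beta\sqrt{\frac{2\log k}{NJ_*}}.
\]
\end{theorem}

The two growth conditions say precisely that the first term of \eqref{eq:rate} is negligible relative to the second.

\section{CDF inversion and full threshold lists}\label{sec:compare}

\begin{corollary}[When feedback matters]\label{cor:thresholds}
Suppose Assumption~\ref{ass:model} holds, $N\to\infty$, and $\ell=o(L)$. Then:
\begin{enumerate}
\item[(a)] $W(b,b)\asymp W(0,0)$ if and only if $b\lesssim\max(\sqrt k,k/L)$;
\item[(b)] $W(b,b)\asymp\ell^{3/2}/\sqrt N$ if and only if $b\gtrsim kL/\ell^2$. This width requires $\bar b\gtrsim kL/\ell^2$ whatever the peak length.
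\end{enumerate}
If instead $\ell\asymp L$, then $W(b,\bar b)\asymp W(0,0)$ for every budget.
\end{corollary}

The width in (b) is the one in the bound of \citet{LiuHu2026}. A list of $k$ thresholds at polynomial precision has order $kL$ bits. On subpolynomial grids, the best possible redesign therefore saves a factor of order $\ell^2$ at that width. On polynomial grids, a protocol without feedback already has the optimal rate.

The distribution of traffic across users also matters. Take $k=1$ and $1\le\bar b\le L$. Giving every user $\bar b$ bits yields width of order $(L/\bar b)/\sqrt N$. Spending the same total on complete thresholds for a fraction of the users yields $\sqrt{L/\bar b}/\sqrt N$.

\section{Concluding remarks}\label{sec:conclusion}

Adaptive private quantile inference has a communication cost that cannot be removed by redesigning the reports. Theorem~\ref{thm:rate} gives this cost for all grids and budgets. Theorems~\ref{thm:one} and~\ref{thm:grid} show that the bound obtained from the Hilbert transform is exact in the high-privacy limit.

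Three questions are not settled here. We have not found the leading constant at fixed $\eps$, where unbalanced queries may improve on the square wave. We have not found it when the two terms of \eqref{eq:rate} are comparable on a growing grid. Finally, the results are large-sample statements, and we have not tuned or tested Algorithm~\ref{alg:main} at survey sample sizes.

\appendix
\section*{Proof organization}

Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:info} bounds the information obtained in one visit, and Appendix~\ref{app:lower} deduces the lower bounds.

Several tools have earlier sources. Comparing numbers by hashing prefixes goes back to \citet{Nisan1993}, and averaging a wave over scales is the idea behind Calder\'on's reproducing formula. Lemma~\ref{lem:session}(a) is a contraction bound of the kind used by \citet{Duchi2018} and \citet{Barnes2020}. Part (b) is a description-length argument, as in \citet{Dwork2015}. Lemma~\ref{lem:conjugate} is a classical type of estimate for conjugate functions \citep{Zygmund1959,Davis1974,Baernstein1978}; we include a proof. The link between threshold matrices and the Hilbert kernel appears in \citet{Kwapien1970}. Lemma~\ref{lem:flip} uses the data-processing form of Fano's inequality \citep{Gerchinovitz2020}.

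Throughout, $N$ is sufficiently large, and $c,C$ denote positive constants. When a small parameter $\eta$ appears, limits are taken with $\eta$ fixed, and constants depend on it only if it is shown as a subscript.

\section{Scores and Upper Bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:scores}}

(a) Given $e$, the mean of $\sigma(x[1{:}e])\sigma(t^{(e)})$ is one if $x$ and $t$ first differ at position $e$, and zero otherwise. In the first case, $\sgn(t-x)=2t[e]-1$. Averaging over $e$ gives the claim.

(b) Condition on the window, and let $i$ be the first position at which $x$ and $q$ differ. If $i$ lies in the window, then $R_I(x)=\sgn(q-x)$. If $i$ lies between the wrapped part and the block, the two prefixes differ and $R_I(x)$ has mean zero. If $i$ lies beyond the block, then $R_I(x)=0$. Each position up to $D$ lies in the window with probability $r/D$. The score therefore has mean $\E\{\1_I(X)G_D(X,q)\}$. This differs from $\mu(q)$ by at most
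\[
\int_0^{\Delta/2}|f(q-u)-f(q+u)|\,du\le\Delta^{1+\beta}.
\]

(c) The variable $y$ is uniform and independent of $\lambda$. It satisfies $\E\psi(y)^2=\Lambda_m$, and $\psi(y)$ has exponential tails. This gives the two moment claims.

For the mean, use the $L^2$ expansions over odd $p\ge1$,
\[
\sq(y)=\frac4\pi\sum_p\frac{\sin\pi py}p,\qquad\psi(y)=2\sum_p\frac{\cos\pi py}p.
\]
Put $c_p=\E\{\psi(y)\cos\pi py\}$. By Bessel's inequality, $\sum_p|c_p|/p<\infty$. Moreover, $2\sum_pc_p/p=\Lambda_m$ and
\[
\kappa(u):=\E\{\psi(y)\sq(u+y)\}=\frac4\pi\sum_p\frac{c_p}p\sin\pi pu.
\]
Define
\[
\Psi(u)=\frac1{\Lambda_m}\int_0^\infty e^{-\lambda^2}\kappa(\lambda u)\frac{d\lambda}\lambda=\frac2{\Lambda_m}\sum_p\frac{c_p}p\operatorname{erf}(\pi pu/2).
\]
Then $\Psi$ is odd and $|\Psi(u)-\sgn u|\le Ce^{-u^2}$. The mean of the wave score is
\[
\E\big[\1_I(X)\Psi\{(q-X)/\gamma\}\big]-\mu_0(q),\qquad\mu_0(q):=\E\big[\1_I(X)\Psi\{2^d(q-X)\}\big].
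\]
Replace $\Psi$ by $\sgn$ in the first term. The interval $|x-q|\le\Delta/2$ lies in $I$, and by oddness and the H\"older condition it contributes an error $O(\Delta^{1+\beta})$. The rest of $I$ contributes $O(e^{-L^2/4})$. This proves the formula for the mean.

It remains to construct the auxiliary score. We have $\kappa(0)=0$, and $\sq(u+y)\ne\sq(y)$ only for a set of $y$ of measure $O(|u|)$. Since $\psi$ has a logarithmic singularity, $|\kappa(u)|\le C|u|\log(2+1/|u|)$. Hence
\[
|\Psi'(u)|=\left|\frac2{\Lambda_mu}\int_0^\infty\lambda e^{-\lambda^2}\kappa(\lambda u)\,d\lambda\right|\le C\log(2+1/|u|).
\]
Let $x',q'\in[0,1]$ be the relative positions of $x,q$ in their cell. Put $\varpi(t)=\Psi'(q'-t)$ on $[0,1]$, and $\varpi(t)=\Psi(q')+\Psi(q'-1)$ on $(1,2]$. Integration gives
\[
\Psi(q'-x')=\frac12\int_0^2\varpi(t)\sgn(t-x')\,dt.
\]
Draw $t$ uniformly from $[0,2]$ and use $R_I(x)=\sgn(t-x')$ in every cell. Then $\varpi(t)\varsigma_IZ/\vartheta$ has the required properties.\qed

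\subsection{The first round}

\begin{lemma}[Localization and correction]\label{lem:pilot}
There is an event, determined by the first round and of probability at least $1-N^{-2}$, on which every $j$ satisfies $|q_j-Q_j|\le4\Delta$, $|\wh f_j-f(Q_j)|\le CL^2h^\beta$, and
\[
f(Q_j)|\wh Q_j-Q_j|\le(1+CL^2h^\beta)\,|\wh F_j-F(q_j)|+\frac C{L\sqrt N}.
\]
\end{lemma}

\begin{proof}
The mean of $\wh F^0(t)$ is $\{F(t-\Delta/2)+F(t+\Delta/2)\}/2=F(t)+O(\Delta^{1+\beta})$. Hoeffding's inequality and a union bound over midpoints give $\max_t|\wh F^0(t)-F(t)|\le CL^2/\sqrt N=o(\Delta)$, with the stated probability.

Some midpoint has $|F(t)-\tau_j|\le\Delta$. Hence $|F(q_j)-\tau_j|\le2\Delta$ and $|q_j-Q_j|\le4\Delta$. The difference quotient has error at most $Ch^\beta+CL^2/(h\sqrt N)\le CL^2h^\beta$.

Write $\tau_j-F(q_j)=\bar f_j(Q_j-q_j)$, where $|\bar f_j-f(Q_j)|\le(4\Delta)^\beta$. Before clipping, which can only reduce the error,
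\[
\wh Q_j-Q_j=(Q_j-q_j)(\bar f_j/\wh f_j-1)-\{\wh F_j-F(q_j)\}/\wh f_j.
\]
The first term is $O(\Delta L^2h^\beta)=O(L^{-1}N^{-1/2})$.
\end{proof}

In the next three proofs we condition on the first round and work on this event. It then suffices to bound $\wh F_j-F(q_j)$.

For Theorems~\ref{thm:rate} and~\ref{thm:grid} with $k\le N^{1/20}$, take $d=\lceil\log_2\{4(k+1)\}\rceil$. Consecutive quantiles are at least $1/\{2(k+1)\}$ apart, so the $q_j$ occupy distinct cells. If a queried cell contains no $q_j$, or several, the server uses an arbitrary midpoint in that cell. The budgets below thus hold off the event as well.

\subsection{Upper bound in Theorem~\ref{thm:rate}}

Suppose first that $\cE\le4k$ or $k>N^{1/20}$. Give all remaining users the prefix query of depth $D$. There are at most $\min(k,2^D)$ distinct points $q_j$. With probability $1-\alpha/2$, Hoeffding's inequality bounds the largest error by $CL\sqrt{\ell/N}$. This is the required order in both cases.

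Otherwise $b\ge3$. Give $\lfloor n/3\rfloor$ users the prefix query of depth $d$. They estimate every $\E G_d(X,q_j)$ within $C\ell\sqrt{\ell/N}$, with probability $1-\alpha/4$. Put
\[
r=\min(b-1,D),\qquad\nu=\min\{\lfloor b/(r+1)\rfloor,2^d\},\qquad\varphi=\min\left\{1,\frac{\bar b}{\nu(r+1)}\right\}.
\]
Each of $\lfloor\varphi n/3\rfloor$ further users receives digit queries of length $r$ for $\nu$ cells, and uses $R_I=0$ elsewhere. The cells are assigned in a public cyclic order. These messages have length $\nu(r+1)\le b$, and the average length over all $n$ users is at most $\bar b$.

We have $\varphi\nu\ge\min\{2^d,\bar b/(2r+2)\}$. Each cell is therefore queried at least $cn\min\{1,\bar b/(rk)\}$ times. Rounding is harmless, since $\bar b/(rk)\ge c/L^2$. By Proposition~\ref{prop:scores}(b) and Hoeffding's inequality, with probability $1-\alpha/4$ all the $\mu(q_j)$ are estimated with squared error at most
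\[
\frac{C\ell}N\max\left\{\frac{D^2}{r^2},\frac{D^2k}{r\bar b}\right\}.
\]
Since $r\asymp\min(b,L)$, the second entry has order $L^2k/\cE$. The first entry equals one if $r=D$. Otherwise $r\ge\bar b/2$, and the first entry is at most twice the second. This proves the bound.\qed

\subsection{Upper bound in Theorem~\ref{thm:one}}

Take $d=0$, so that $2F(q)-1=\mu(q)$. The complement of the event in Lemma~\ref{lem:pilot} contributes $O(N^{-2})$ to the risk. Note that $4n\vartheta^2\sim N$. By passing to subsequences, we may assume that $m\to\infty$ or that $m$ is constant.

If $m\to\infty$, give all remaining users digit queries of length $r=\min(\lfloor\log_2m\rfloor-1,D)$. The mean squared error of $\wh F_1$ is at most $\{1+o(1)\}D^2/(r^2N)$, and $D^2/r^2\sim\max(1,L_\beta^2/\Lambda_m)$.

If $m$ is constant, give $\lceil n/L\rceil$ users the auxiliary query and the others the wave query. The auxiliary average has variance $O(L/N)$. Since $A\sim L_\beta$, the mean squared error is at most $\{1+o(1)\}L_\beta^2/(N\Lambda_m)$.\qed

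\subsection{Upper bound in Theorem~\ref{thm:grid}}

Fix a small $\eta>0$. Give $\lfloor\eta n\rfloor$ users the prefix query of depth $d$, and as many the auxiliary query for $m=1$. Their errors are $O_\Pp(\ell^{3/2}/\sqrt N)$, uniformly in $j$. This is negligible because $J_*=o(L^2/\ell^2)$.

If $B\le k^{1/3}$, then $\cG=o(k)$ and we send no messages. Otherwise split $B$ into pieces $y_u$ of size $L_\beta$ and one remainder. Discard the remainder if it is below $\eta\min(B,L_\beta)$. There are $o(k)$ pieces, and $\sum_uy_u^2\ge(1-\eta^2)\cG$.

For each piece $u$, a remaining user $i$ receives the $d$-bit name of the cell containing target $i+u$, counted modulo $k$. She also receives a digit query for that target, of length $r_u=\lfloor(1-\eta)y_u/\log2\rfloor$. Since $d=o(y_u)$, the whole message has at most $b$ bits. In every cell not named, she uses the wave query with $m=1$.

Fix a target $j$. For each $u$, about $(1-2\eta)n/k$ users supply digit scores of length $r_u$. About $(1-2\eta)n$ other users supply wave scores, whose average we correct by the auxiliary estimate. These groups are disjoint. Weight their averages inversely to the second-moment bounds from Proposition~\ref{prop:scores}. Apart from the auxiliary error, the resulting variance bound $v$ satisfies
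\[
\frac1v\ge\{1-2\eta-o(1)\}\,n\vartheta^2\left\{\frac{\Lambda_1}{A^2}+\frac1k\sum_u\frac{r_u^2}{D^2}\right\}\ge\{1-C\eta-o(1)\}\frac{NJ_*}{4L_\beta^2}.
\]

Apply Hoeffding's lemma to the digit scores and Bernstein's bound to the wave scores. For $|t|\sqrt v=O(\sqrt{\log k})$, which is $o(\sqrt n)$, the centered combination has log moment generating function at most $\{1+o(1)\}t^2v/2$. By a union bound, all $k$ deviations are at most $(1+\eta)\sqrt{2v\log k}$ with probability tending to one. The biases are $o(N^{-1/2})$. Divide by two, as \eqref{eq:split} requires, and let $\eta\downarrow0$.\qed

\section{The Information in One Visit}\label{app:info}

Write $\langle s,g\rangle=\int_0^1sg$ and $\omega=(e^\eps-1)/2$. Let $\mathcal S$ be the set of measurable functions $s:[0,1]\to[-1,1]$. Let $P_f$ be the law of the seed and all visits when the density is $f$.

\subsection{Reduction to bounded functions}

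\begin{lemma}[Representation of a visit]\label{lem:session}
There are random functions $s_i\in\mathcal S$, determined by the seed and $(M_i,Z_i)$, with the following properties.
\begin{enumerate}
\item[(a)] For densities $f$ and $g$, we have $dP_g/dP_f=\prod_i(1+\xi_i)$. The $\xi_i$ are linear in $g-f$, are martingale differences under $P_f$, and satisfy $|\xi_i|\le e^\eps\omega|\langle s_i,g-f\rangle|$. Moreover,
\[
\KL(P_f\|P_g)\le e^{2\eps}\omega^2\sum_i\E_f\langle s_i,g-f\rangle^2.
\]
\item[(b)] Let the density be drawn jointly with a random element $T$, independently of the seed. For every string $\sm$ and measurable $\Phi\ge0$,
\[
\E\{\1(M_i=\sm)\Phi(T,s_i)\}\le e^\eps\sup_{s\in\mathcal S}\E\Phi(T,s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the seed. Let $\bar\sK_{i,\sm}=\int_0^1\sK_{i,\sm}(\cdot\mid x)\,dx$, and let $p(z,x)$ be a jointly measurable density of $\sK_{i,\sm}(\cdot\mid x)$ with respect to it. By Fubini's theorem, for almost every $z$ the function $p(z,\cdot)$ has integral one, and its essential supremum is at most $e^\eps$ times its essential infimum. Its values therefore lie in $[e^{-\eps},e^\eps]$, and its oscillation is at most $2\omega$. So it equals a constant plus $\omega s_{i,\sm,z}$ for some $s_{i,\sm,z}\in\mathcal S$. Put $s_i=s_{i,M_i,Z_i}$.

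By \eqref{eq:session}, visit $i$ has conditional density $\iota_ip_f$, where $p_f=\langle p(z,\cdot),f\rangle\in[e^{-\eps},e^\eps]$. The factor $\iota_i$ cancels from likelihood ratios, which gives $\xi_i=\omega\langle s_i,g-f\rangle/p_f$. Its conditional mean is zero because both conditional laws have total mass one. The conditional Kullback--Leibler divergence is at most the conditional chi-square divergence, which is the conditional mean of $(p_f-p_g)^2/(p_fp_g)$ under $f$. The chain rule proves (a).

Given the seed, the density, $T$, and the earlier visits, the measure $\Pp(M_i=\sm,Z_i\in dz)$ is at most $e^\eps\bar\sK_{i,\sm}(dz)$. This bound and the functions $s_{i,\sm,z}$ depend only on the seed. Integrating over $T$ first proves (b).
\end{proof}

\subsection{Logarithmic spikes}

For $0<\delta\le1/2$, define
\[
\phi(x)=-\log|1-(1-\delta)e^{2\pi\mathrm ix}|,\qquad y_s(t)=\frac12\int_0^1s(x)\phi'(x-t)\,dx.
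\]
Let $\psi_*=\log\cot(\pi U/4)$, with $U$ uniform on $[0,1]$. Then $\E\psi_*^2=\pi^2/4$, and $\E e^{c\psi_*}<\infty$ for every $c<1$.

\begin{lemma}[Conjugate functions]\label{lem:conjugate}
Let $\Phi\ge0$ be even and convex, with $\Phi(y)=O(e^{c|y|})$ for some $c<1$. For every $s\in\mathcal S$,
\[
\int_0^1\Phi\{y_s(t)\}\,dt\le\E\Phi(\psi_*).
\]
\end{lemma}

\begin{proof}
We may assume that $s$ is not almost everywhere constant. The holomorphic function
\[
g(z)=\int_0^1\frac{e^{2\pi\mathrm ix}+z}{e^{2\pi\mathrm ix}-z}\,s(x)\,dx
\]
maps the unit disc into the strip $|\operatorname{Re}z|<1$, and $g(0)$ is real. Comparing Fourier series gives $y_s(t)=(\pi/2)\operatorname{Im}g\{(1-\delta)e^{2\pi\mathrm it}\}$.

Let $H$ be the Poisson integral in the strip of the boundary values $\Phi(\pi y/2)$. Thus $H(x+\mathrm iy)=\E\Phi\{\pi(y+\Upsilon_x)/2\}$, where $\Upsilon_x$ is the ordinate of a boundary point drawn from harmonic measure at $x$. This variable is symmetric and has tails $O(e^{-\pi|y|/2})$, so $H$ is finite and harmonic.

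Jensen's inequality gives $H(x+\mathrm iy)\ge\Phi(\pi y/2)$. Also, $H$ is convex in $y$, hence concave in $x$, and it is even in $x$. Therefore $H\{g(0)\}\le H(0)$. By the mean value property of $H\circ g$,
\[
\int_0^1\Phi\{y_s(t)\}\,dt\le H\{g(0)\}\le H(0).
\]
The map $(4/\pi)\arctan z$ takes the disc conformally onto the strip and fixes zero. Its boundary values show that $\pi|\Upsilon_0|/2$ has the law of $\psi_*$.
\end{proof}

Let $\|x\|$ be the distance from $x$ to the nearest integer. Since $|1-(1-\delta)e^{2\pi\mathrm ix}|\asymp\delta+\|x\|$, we have $|\phi^{(p)}(x)|\le C(\delta+\|x\|)^{-p}$ for $p=1,2$. Also $\int_0^1|\phi'|\le2\log(2/\delta)$.

Fix $\eta\in(0,1/4]$. Choose a smooth unimodal $\chi$, supported in $(0,1)$, with maximum value one attained throughout $[\eta^2,1-\eta^2]$. For $t\in[\eta,1-\eta]$, define the spike
\[
v_t(x)=\chi(x)\{\phi(x-t)-\phi(-t)\}.
\]
On the part of $[0,1]$ where $\chi\ne1$, we have $|\phi'(x-t)|\le C/\eta$ and, by periodicity, $|\phi(x-t)-\phi(-t)|\le C\eta$. It follows that, on $[0,1]$ and for $p=1,2$,
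\begin{equation}\label{eq:spike}
\begin{gathered}
v_t(x)=\log\frac1{\delta+|x-t|}+O_\eta(1),\qquad|v_t^{(p)}|\le C_\eta\delta^{-p},\\
\big|\tfrac12\langle s,v_t'\rangle-y_s(t)\big|\le C\eta\quad(s\in\mathcal S).
\end{gathered}
\end{equation}

\subsection{Spikes at unpredictable quantiles}\label{app:family}

Let $k\le N^{1/20}$, $\rho=c_0/(k+1)^2$, $\delta=L^2h/\rho$, and $a_{\max}=L/\sqrt N$. Then $\log(1/\delta)\asymp L$. If $\log k=o(L)$, then $\log(1/\delta)\sim L_\beta$.

Draw $T_1,\ldots,T_k$ independently and uniformly from $[\eta,1-\eta]$, and put $x_j=\tau_j+\rho(T_j-1/2)$. Let $\chi_0$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. For $a\in[-a_{\max},a_{\max}]^k$, define
\[
V_j(x)=v_{T_j}\Big(\frac{x-\tau_j}\rho+\frac12\Big),\qquad
F_{T,a}(x)=x-\sum_j(x_j-\tau_j)\chi_0\{(k+1)(x-\tau_j)\}+\sum_ja_jV_j(x).
\]

These are members of $\cF_\beta$. Indeed, $|F_{T,0}''|\le1/4$ when $c_0$ is small. The $V_j$ have disjoint supports. By \eqref{eq:spike}, both the supremum and the $\beta$-H\"older seminorm of $\sum_ja_jV_j'$ are at most $C_\eta a_{\max}(\rho\delta)^{-1-\beta}=o(1)$.

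On the interval $|x-\tau_j|\le\rho/2$, we have $F_{T,a}(x)-\tau_j=x-x_j+a_jV_j(x)$. This changes sign on the interval, so $Q_j$ lies there and depends only on $(T_j,a_j)$. Moreover, $|Q_j-x_j|\le Ca_{\max}L=o(\rho\delta)$. Implicit differentiation gives, uniformly,
\begin{equation}\label{eq:derivative}
f(Q_j)=1+o(1),\qquad\frac{\partial Q_j}{\partial a_j}=-\{1+o(1)\}\log(1/\delta).
\end{equation}

For $s\in\mathcal S$, put
\[
Y_j(s)=\tfrac12|\langle s,V_j'\rangle|,\qquad S(s)=\sum_jY_j(s)^2.
\]
For fixed $s$, the $Y_j(s)$ are independent. Rescale the interval around $\tau_j$ to $[0,1]$, and apply \eqref{eq:spike} and Lemma~\ref{lem:conjugate}. For every $0<c<1$, this gives
\begin{equation}\label{eq:Y}
Y_j(s)\le\log(1/\delta)+C,\qquad\E Y_j(s)^2\le(1+C\eta)\frac{\pi^2}4,\qquad\E e^{cY_j(s)}\le C_c.
\end{equation}

The next lemma bounds the increase in $S$ that the server can obtain by selecting the query. It holds for any prior on $a$.

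\begin{lemma}[Information purchased by a message]\label{lem:energy}
Put $\Gamma(u)=k+u\min(u,L)$.
\begin{enumerate}
\item[(a)] For every $i$, $\E\{S(s_i)-C\Gamma(|M_i|)\}_+\le C$.
\item[(b)] Under the conditions of Theorem~\ref{thm:grid}, $\E\{S(s_i)-(1+C\eta)kJ_*\}_+=o(kJ_*)$, uniformly over $i$ and over protocols with $|M_i|\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $s$. By \eqref{eq:Y}, after dividing the $Y_j$ by a constant, we may assume that $Y_j\le L$ and $\E e^{2Y_j}\le C_0$. For $u\ge0$, put $y_0=\min\{L,u+1+\log(C_0k)\}$. Then $\Pp(\max_jY_j>y_0)\le e^{-u-1}$. Using $e^x\le1+xe^x$ and $y^2\le e^y$,
\[
\E\exp\{Y_j^2\1(Y_j\le y_0)/y_0\}\le1+\E(Y_j^2e^{Y_j})/y_0\le1+C_0/y_0.
\]
Markov's inequality now gives $\Pp\{S>C_0k+y_0(u+1)\}\le e^{-u}$.

If $u\le1+\log(C_0k)$, then $y_0(u+1)\le Ck$. Otherwise $y_0(u+1)\le4u\min(u,L)$. Undoing the rescaling, we obtain
\[
\Pp\{S(s)>C_1\Gamma(u)\}\le e^{-u}\qquad(u\ge0).
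\]
Since $\Gamma(r+u)\le4\Gamma(r)+4u^2$, integration over $u$ gives $\E\{S(s)-4C_1\Gamma(r)\}_+\le8C_1e^{-r}$. There are $2^r$ strings of length $r$. By Lemma~\ref{lem:session}(b),
\[
\E\{S(s_i)-4C_1\Gamma(|M_i|)\}_+\le8C_1e^\eps\sum_{r\ge0}(2/e)^r\le C.
\]

(b) Fix $s$, and now put $y_0=(2/\eta)\log k$ and $B'=B+k^{1/3}$. By \eqref{eq:Y},
\[
\E\exp\{\eta Y_j^2\1(Y_j\le y_0)/y_0\}\le1+\frac\eta{y_0}\E(Y_j^2e^{\eta Y_j})\le1+\frac\eta{y_0}(1+C\eta)\frac{\pi^2}4.
\]
Hence, outside an event of probability $e^{-B'}$,
\[
\sum_jY_j^2\1(Y_j\le y_0)\le(1+C\eta)\frac{\pi^2k}4+\frac{B'y_0}\eta.
\]
The last term is $o(kJ_*)$. This is immediate if $B\le k^{2/3}$. Otherwise it follows from $\cG\ge B\min(B,L_\beta)/2$ and $\log k=o(L)$.

For the large values, \eqref{eq:Y} gives
\[
\E\exp\{(1-\eta)Y_j\1(Y_j>y_0)\}\le1+e^{-\eta y_0/2}\,\E e^{(1-\eta/2)Y_j}\le1+C_\eta/k.
\]
Outside an event of probability $C_\eta e^{-B'}$, the numbers $(1-\eta)Y_j\1(Y_j>y_0)$ therefore sum to at most $B+k^{1/3}$. Each of them is at most $L_\beta$. By the extremal description of $\cG$ and the triangle inequality, their Euclidean norm is at most $\sqrt\cG+k^{1/3}$.

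Together these bounds give $\Pp\{S(s)>(1+C\eta)kJ_*\}\le C_\eta e^{-B'}$. There are at most $2e^B$ possible strings, so Lemma~\ref{lem:session}(b) yields
\[
\Pp\{S(s_i)>(1+C\eta)kJ_*\}\le C_\eta e^{-k^{1/3}}.
\]
By (a), the expectation in (b) is at most $C\Gamma(b)$ times this probability, plus $C$. Since $\Gamma(b)\le CkJ_*$, the claim follows.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In every family used below, $f(Q_j)=1+o(1)$ uniformly. We may therefore omit the density weight from the loss. Write $Q(F)$ for the vector of target quantiles of $F$.

\subsection{Lower bound in Theorem~\ref{thm:rate}}

Fix a protocol and an estimator with $\Pp_F\{\|\wh Q-Q(F)\|_\infty\le w\}\ge3/4$ for all $F$ in the family under consideration.

Let $\theta$ be uniform on $\{0,1\}^K$, and let $\theta^j$ be $\theta$ with coordinate $j$ reversed. Consider distributions $F_\theta$, which may also depend on an independent random element $T$. Let $P$ be the joint law of $(T,\theta)$, the seed, and the visits, when the data come from $F_\theta$. Let $P_j$ be the same joint law when the data come from $F_{\theta^j}$.

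\begin{lemma}[Single reversals]\label{lem:flip}
Suppose that $K^{-1}\sum_jP\{\|\wh Q-Q(F_{\theta^j})\|_\infty\le w\}\le\bar p\le3/4$. Then
\[
\frac1K\sum_j\KL(P\|P_j)\ge\frac34\log\frac3{4\bar p}-\frac1e.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{\|\wh Q-Q(F_\theta)\|_\infty\le w\}$ and $p=P(\mathcal A)\ge3/4$. The map $\theta\mapsto\theta^j$ preserves the prior, so $K^{-1}\sum_jP_j(\mathcal A)\le\bar p$. By convexity and data processing, the average divergence is at least $p\log(p/\bar p)+(1-p)\log(1-p)$.
\end{proof}

All these divergences are expectations under the same law $P$. This is what allows us to sum the information over $j$ for an adaptive protocol.

\emph{The feedback term.} Suppose $k\le N^{1/20}$. Use the family of Appendix~\ref{app:family} with $\eta=1/4$, and take $K=k$ and $F_\theta=F_{T,a_0\theta}$, where
\[
J=\min\{L^2,1+\cE/k\},\qquad a_0=c_1\sqrt{\ell/(NJ)}\le a_{\max}.
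\]
The budget implies $n^{-1}\sum_i\E\Gamma(|M_i|)\le k+\cE$. Also $S\le CkL^2$ by \eqref{eq:Y}. Lemmas~\ref{lem:session}(a) and~\ref{lem:energy}(a) give
\[
\frac1k\sum_j\KL(P\|P_j)\le\frac{C\eps^2a_0^2}k\sum_i\E S(s_i)\le CNa_0^2J=Cc_1^2\ell.
\]

Suppose that $w\le a_0\log(1/\delta)/3$. By \eqref{eq:derivative}, $\wh Q$ is within $w$ of $Q(F_{\theta'})$ for at most one $\theta'$. So Lemma~\ref{lem:flip} applies with $\bar p=1/(4k)$. It bounds the average divergence below by $(3/4)\log(3k)-1/e\ge\ell/2$, which is a contradiction when $c_1$ is small. Hence
\begin{equation}\label{eq:feedbacklower}
w\ge c\sqrt{\frac\ell N}\,\max\left\{1,\frac L{\sqrt{1+\cE/k}}\right\}.
\end{equation}

\emph{The multiplicity term.} Let $K=\lfloor\min(k,N^{1/20})/8\rfloor$, and suppose that $K$ exceeds a large constant $K_0$. Take $\delta=1/(4K)$ and $\eta=1/4$. For each $j\le K$, choose a target probability
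\[
t_j\in[1/4+(2j-2)\delta,\;1/4+(2j-1)\delta].
\]
Then $|t_i-t_j|\ge\delta|i-j|$. Put
\[
F_\theta(x)=x+a_0\sum_j\theta_jv_{t_j}(x),\qquad a_0=c_2\sqrt{(\log K)/N}.
\]
By \eqref{eq:spike}, $|F_\theta''|\le Ca_0K^3=o(1)$, so $F_\theta\in\cF_\beta$.

For every $s\in\mathcal S$, we have $|y_s'|\le\int|\phi''|\le C/\delta$, and $\int y_s^2\le\pi^2/4$ by Lemma~\ref{lem:conjugate}. Averaging over the disjoint intervals of length $\delta$ centered at the $t_j$ gives $\delta\sum_jy_s(t_j)^2\le C$. By \eqref{eq:spike} and Lemma~\ref{lem:session}(a),
\[
\frac1K\sum_j\KL(P\|P_j)\le CNa_0^2=Cc_2^2\log K.
\]

Let $|i-j|\ge\sqrt K$, and put $x=F_{\theta^i}^{-1}(t_i)$. Then $|x-t_i|\le Ca_0K\log K\le\delta$. So \eqref{eq:spike} gives $v_{t_i}(x)\ge\log K-C$ and $|v_{t_j}(x)|\le(\log K)/2+C$. Since the densities are at most two,
\[
\|Q(F_{\theta^i})-Q(F_{\theta^j})\|_\infty\ge\tfrac12|F_{\theta^i}(x)-F_{\theta^j}(x)|>\tfrac15a_0\log K.
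\]
If $w\le(a_0\log K)/10$, then $\wh Q$ is within $w$ of at most $2\sqrt K$ of the vectors $Q(F_{\theta^j})$. Lemma~\ref{lem:flip} with $\bar p=2/\sqrt K$ bounds the average divergence below by $(\log K)/4$. This is a contradiction when $c_2$ is small. As $\log K\asymp\ell$, we conclude that $w\ge c\ell^{3/2}/\sqrt N$.

If $K\le K_0$, then $k$ is bounded, and \eqref{eq:feedbacklower} gives the same conclusion. If $k>N^{1/20}$, then $\ell\asymp L$, and the multiplicity term alone has the order of \eqref{eq:rate}. This covers all cases.\qed

\subsection{Lower bound in Theorem~\ref{thm:one}}

Use the family of Appendix~\ref{app:family} with $k=1$. Give $a$ the prior density $a_{\max}^{-1}\cos^2\{\pi a/(2a_{\max})\}$. Let $\mathcal I(T,a)$ be the Fisher information about $a$ in all the visits. The van Trees inequality \citep{GillLevit1995} states that
\[
\E\{(\wh Q-Q)^2\mid T\}\ge\frac{\{\E(\partial Q/\partial a\mid T)\}^2}{\E\{\mathcal I(T,a)\mid T\}+\pi^2/a_{\max}^2}.
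\]
Its regularity conditions hold because the likelihood ratio is a bounded polynomial in $a$ that stays away from zero. By Lemma~\ref{lem:session}(a),
\[
\E\mathcal I(T,a)\le4e^{2\eps}\omega^2\sum_i\E Y_1(s_i)^2.
\]

Let $y^{(i)}=y_s(T_1)$, where $s$ is the restriction of $s_i$ to the interval around $\tau_1$, rescaled to $[0,1]$. Put $c_m=\log^2\cot\{\pi/(4m)\}$, so that $c_m+m\E(\psi_*^2-c_m)_+=\Lambda_m$. Apply Lemma~\ref{lem:session}(b) to each of the $m$ strings, and Lemma~\ref{lem:conjugate} to $\Phi(y)=(y^2-c_m)_+$. This gives
\[
\E(y^{(i)})^2\le c_m+\frac{e^\eps m}{1-2\eta}\E(\psi_*^2-c_m)_+\le\frac{e^\eps\Lambda_m}{1-2\eta}.
\]
We have $Y_1(s_i)\le|y^{(i)}|+C\eta$, $Y_1(s_i)\le\{1+o(1)\}L_\beta$, and $\Lambda_m\ge\pi^2/4$. Therefore
\[
\E\mathcal I(T,a)\le\{1+C\eta+o(1)\}\,N\min(\Lambda_m,L_\beta^2).
\]
The prior information $\pi^2N/L^2$ is negligible. By \eqref{eq:derivative}, the numerator in the van Trees bound is $\{1+o(1)\}L_\beta^2$, uniformly in $T$. Average over $T$ using Jensen's inequality, and let $\eta\downarrow0$.\qed

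\subsection{Lower bound in Theorem~\ref{thm:grid}}

Fix a small $\zeta>0$, and then take $\eta$ sufficiently small relative to $\zeta$. Use the family of Appendix~\ref{app:family}, with the $a_j$ independent and uniform on $[-a_{\max},a_{\max}]$. Put
\[
a_0^2=\frac{2(1-\zeta)\log k}{NJ_*},\qquad w=(1-\zeta)a_0L_\beta,\qquad\mathcal A=\{\|\wh Q-Q(F_{T,a})\|_\infty\le w\}.
\]
We show that $\Pp(\mathcal A)\to0$. Letting $\zeta\downarrow0$ then proves the theorem.

Call $j$ \emph{interior} if $|a_j|\le a_{\max}-a_0$. Let $\mathcal L_j^\pm=\prod_i(1\pm\xi_{ij})$ be the likelihood ratio for replacing $a_j$ by $a_j\pm a_0$, as in Lemma~\ref{lem:session}(a).

On $\mathcal A$, for each interior $j$, one of these two replacements moves $Q_j$ away from $\wh Q_j$. By \eqref{eq:derivative}, it makes $j$ the only target whose error exceeds $w$. The replacement preserves the prior density. Changing variables separately for the two signs gives
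\begin{equation}\label{eq:disjoint}
\E\Big\{\1_{\mathcal A}\sum_{j\text{ interior}}\min(\mathcal L_j^+,\mathcal L_j^-)\Big\}\le2\sum_j\Pp(\text{only target $j$ has error above }w)\le2.
\end{equation}

By Lemma~\ref{lem:session}(a), $\xi_{ij}^2\le\{1+o(1)\}\eps^2a_0^2Y_j(s_i)^2$. In particular, $\max_{i,j}|\xi_{ij}|\to0$. Lemma~\ref{lem:energy}(b) shows that, with probability tending to one,
\[
\frac1k\sum_j\sum_i\xi_{ij}^2\le2(1-2\zeta/3)\log k.
\]
On this event, at least $\zeta k/3$ indices satisfy $\sum_i\xi_{ij}^2\le2(1-\zeta/3)\log k$.

The martingale property and the same lemma give $k^{-1}\sum_j\E(\sum_i\xi_{ij})^2=O(\log k)$. Hence only $o_\Pp(k)$ indices have $|\sum_i\xi_{ij}|>(\log k)^{2/3}$. Since $a_0=o(a_{\max})$, only $o_\Pp(k)$ indices fail to be interior. Finally,
\[
\log\mathcal L_j^\pm\ge\pm\sum_i\xi_{ij}-\{1/2+o(1)\}\sum_i\xi_{ij}^2.
\]
With probability tending to one, at least $\zeta k/4$ interior indices therefore satisfy $\min(\mathcal L_j^+,\mathcal L_j^-)\ge k^{-1+\zeta/4}$. Substitution in \eqref{eq:disjoint} gives
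\[
\{\Pp(\mathcal A)-o(1)\}\,\frac\zeta4\,k^{\zeta/4}\le2,
\]
so $\Pp(\mathcal A)\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:thresholds}}

Suppose $\ell=o(L)$. By \eqref{eq:rate}, $W(b,b)\asymp W(0,0)$ exactly when $b\min(b,L)\lesssim k$. This is (a).

The width $\ell^{3/2}/\sqrt N$ is attained exactly when $\cE\gtrsim kL^2/\ell^2$. Since $\cE\le\bar bL$, this forces $\bar b\gtrsim kL/\ell^2$. Conversely, suppose that $b=\bar b\gtrsim kL/\ell^2$. Then $b\gtrsim L$ because $k\gtrsim\ell^2$, and so $\cE\asymp bL\gtrsim kL^2/\ell^2$. This proves (b).

If $\ell\asymp L$, the first term of \eqref{eq:rate} determines the order for every budget.\qed

\end{document}
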